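# Winnow is universal for attribute-efficient learning with linear hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equivalence query and mistake-bound algorithms whose hypotheses are linear threshold functions of a fixed set of features. The features and the update rule are arbitrary, and computation is free. Suppose that such an algorithm learns a projection and embedding closed class using polynomially many features and $\mathrm{poly}(r,s)\,n^{\alpha}$ mistakes, where $\alpha<1$ and the target has size $s$ and depends on $r$ of its $n$ variables. We show that Winnow, run on the monomials of some constant degree, then learns the class in polynomial time with $\mathrm{poly}(r,s)\log n$ mistakes. The proof gives nearly linear lower bounds for decision lists and sparse halfspaces. We also show that $c$-decision lists of polylogarithmic length require $n^c/\mathrm{polylog}(n)$ mistakes, which matches the classical algorithm. For linear hypotheses, this gives a negative answer to a question of Blum, Hellerstein, and Littlestone at every sublinear rate. All of the results are unconditional.

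## 1 Introduction

Suppose that we must predict the values of an unknown Boolean function which depends on only a few of its $n$ variables. The usual approach is to fix a set of features and predict by a weighted vote. If the target is itself a vote with small weights, then Littlestone's Winnow algorithm [16] makes a number of mistakes that is logarithmic in $n$. If large weights are needed, the target can still be learned by linear programming [17], but the mistake bound becomes polynomial in $n$. Could better features, or a better way of updating the weights, restore the logarithmic bound?

We work in the *mistake-bound* model and in the essentially equivalent *equivalence query* model. Let $r$ be the number of relevant variables of the target and let $s$ be its size. For $I(n)=o(n)$, an algorithm is $I(n)$ *attribute-efficient* if it makes at most $\mathrm{poly}(r,s)I(n)$ mistakes or queries.

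Blum, Hellerstein, and Littlestone [7] asked whether a projection and embedding closed (p.e.c.) class that is learnable in polynomial time is always learnable attribute-efficiently in polynomial time. The standard test case is the class of decision lists [5, 6]. Servedio [20] gave a separation in the PAC model for a specially constructed class, under a cryptographic assumption.

Bshouty and Hellerstein [9] took a different approach, which is the starting point of this paper. They ignored running time and asked which *hypotheses* permit attribute-efficient learning. They proved that depth-3 formulas over the target class always suffice, and that polynomial-size DNF hypotheses cannot match Winnow even when the target is a single variable. We ask their question for the kind of hypothesis that Winnow itself uses.

Klivans and Servedio [15] learned decision lists by running Winnow on low-degree monomials. The known limits of this method are lower bounds on weights, or upper bounds on margins [4, 10, 21, 23]. They show that one analysis of one algorithm cannot succeed. A small margin does not by itself force many mistakes, since halfspaces with exponentially small margins are learned with polynomially many [17]. Kivinen, Warmuth, and Auer [14] proved lower bounds on mistakes, but only for additive update rules. Gollakota, Karmalkar, and Klivans [13] proved that low-degree polynomials are universal in a different model, that of correlational statistical queries.

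In Sections 3 and 4 we characterize the p.e.c. classes that can be learned $n^\alpha$ attribute-efficiently, for some $\alpha<1$, with linear hypotheses over polynomially many features. They are exactly the classes with polynomial threshold representations of constant degree and polynomial weight (Theorem 2). Thus arbitrary features can be replaced by monomials, an arbitrary update rule by Winnow, unlimited time by polynomial time, and $n^\alpha$ by $\log n$. The characterization follows from a lower bound that applies to every Boolean function (Theorem 1).

In Section 5 we consider particular classes. With polynomially many features, decision lists of polylogarithmic length require $n/\mathrm{polylog}(n)$ mistakes. With more features, the tradeoff of Klivans and Servedio is essentially optimal. For halfspaces with $k$ relevant variables, one essentially needs as many features as there are $k$-tuples of variables. For $c$-decision lists the lower bound rises to $n^c/\mathrm{polylog}(n)$ (Theorem 3). Hence 2-decision lists form a p.e.c. class that is learnable in polynomial time with linear hypotheses, but is not $I(n)$ attribute-efficiently learnable with such hypotheses for any $I(n)=o(n)$.

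In Section 6 we extend the lower bounds to algorithms that change their features, and to algorithms that minimize a convex loss on random examples.

We do not settle the question of [7] for unrestricted hypotheses. For decision lists a negative answer would separate P from PSPACE, since the halving algorithm is attribute-efficient and runs in polynomial space.

## 2 Definitions

Logarithms are to base 2, and $[n]=\{1,\ldots,n\}$. Boolean values are $1$ (true) and $-1$ (false). Distance means Hamming distance. For $y\in\{\pm1\}^m$ and $T\subseteq[m]$, the point $y^T$ is obtained from $y$ by negating the coordinates in $T$.

For an injection $\sigma:[m]\to[n]$ and $x\in\{\pm1\}^n$, let $x_\sigma=(x_{\sigma(1)},\ldots,x_{\sigma(m)})$. If $f$ has $m$ variables, then $x\mapsto f(x_\sigma)$ is an *embedding* of $f$. The set of these embeddings is $\mathrm{Emb}_n(f)$. A *projection* of $f$ is obtained by fixing some of its variables. A class is *p.e.c.* if it is closed under both operations. As in [9], embedding preserves size and projection does not increase it.

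A *$c$-decision list* of length $k$ consists of at most $k$ rules and a default value. Each rule is a conjunction of at most $c$ literals together with an output, and the first satisfied rule determines the value. Its size is the number of rules. A *decision list* is a 1-decision list.

An equivalence query algorithm proposes hypotheses until it can identify the target. Each incorrect hypothesis is answered with an adversarially chosen point on which it is wrong. A mistake-bound algorithm predicts the target on an adversarial sequence of points and sees the correct value after each prediction. Its hypothesis is its current prediction rule. Algorithms are deterministic except in Theorem 5.

A *feature map of dimension $D$* is any function $\phi:\{\pm1\}^n\to\mathbb R^D$. A Boolean function $h$ is *linear over $\phi$* if some $w\in\mathbb R^D$ satisfies $h(x)\langle w,\phi(x)\rangle>0$ for all $x$. A nonzero threshold costs one additional constant feature. An algorithm is linear over $\phi$ if all of its hypotheses are. Since features can be added, we always assume $D\ge n$.

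Polynomials on the cube are multilinear. For such a polynomial $P$, a point $y\in\{\pm1\}^m$, and complex numbers $\lambda_i$, expanding one variable at a time gives

$$P\big((1-\lambda_1)y_1,\ldots,(1-\lambda_m)y_m\big)=\sum_{S\subseteq[m]}\Big(\prod_{i\in S}\frac{\lambda_i}{2}\Big)\sum_{T\subseteq S}(-1)^{|S\setminus T|}P(y^T).\tag{1}$$

A *threshold representation* of $f$ is a polynomial $P$ with integer coefficients such that $f(y)P(y)>0$ for all $y$. Its *weight* is the sum of the absolute values of its coefficients. The *degree-$d$ margin* of $f$ is

$$\gamma_d(f)=\max\Big\{\min_y f(y)P(y)\ :\ \deg P\le d,\ \|P\|_\infty\le1\Big\},$$

where $P$ ranges over real polynomials and the norm is taken over the cube. We read $1/0$ as $\infty$.

We use the following two known results.

**Winnow** [16] (see also [15]). If the target has a threshold representation of degree $d\ge 1$ and weight $W$, then Winnow, run on the monomials of degree at most $d$ and their negations, makes $O(W^2d\log n)$ mistakes. It takes time $\mathrm{poly}(n^d,W)$ per trial. An unknown $W$ is handled by doubling.

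**Forster's theorem** [12]. Let $v_1,\ldots,v_N\in\mathbb R^D$, with $N\ge D$, be such that every $D$ of them are linearly independent. Then there is an invertible matrix $G$ for which the vectors $v_i'=Gv_i/\|Gv_i\|$ satisfy $\frac1N\sum_i v_i'v_i'^{\top}=\frac1D I$.

## 3 From arbitrary features to polynomials

Our lower bounds come from sets of examples that no hypothesis fits, although every small subset is fitted by a possible target. The idea goes back to Angluin's approximate fingerprints [1] and the strong consistency dimension of Balcázar et al. [2].

**Definition:** A set $X\subseteq\{\pm1\}^n\times\{\pm1\}$ of labeled examples is *separable over $\phi$* if some $w$ satisfies $b\langle w,\phi(x)\rangle>0$ for all $(x,b)\in X$. Let $H$ be a set of functions. We call $X$ an *$M$-obstacle* for $H$ and $\phi$ if it is not separable over $\phi$, but every set of at most $M$ of its members is consistent with at least two functions in $H$.

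**Lemma 1** *If there is an $M$-obstacle for $H$ and $\phi$, then every algorithm linear over $\phi$ needs more than $M$ equivalence queries, or at least $M$ mistakes, to learn $H$.*

**Proof:** Every hypothesis is wrong on some member of the obstacle, and the adversary returns that member. After $M$ rounds, two functions in $H$ still agree with all of the answers. □

The next lemma reduces the construction of obstacles to a question about polynomials. Say that two sets $A_1,A_{-1}\subseteq\{\pm1\}^m$ are *$d$-inseparable* if no polynomial of degree at most $d$ is positive on $A_1$ and negative on $A_{-1}$.

The proof combines Forster's theorem with a form of Sherstov's pattern matrices [22], as Razborov and Sherstov did [19]. Their method requires a smooth dual polynomial (see [11] for a recent account). We avoid this requirement by enlarging the two sets slightly. The intuition is that Forster's theorem supplies a margin on average, and that this margin is too smooth a function to be tiny on an entire Hamming ball.

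**Lemma 2** *Let $\ell\ge4$ and $d$ be integers, let $D\ge n\ge2\ell^2m$, and suppose that*

$$d\ \ge\ \frac{6\log n\,\log D}{(\log\ell)^2}.\tag{2}$$

*Let $A_1,A_{-1}\subseteq\{\pm1\}^m$ be $d$-inseparable. Then for every feature map $\phi$ of dimension $D$ on $n$ variables, there is an injection $\sigma:[m]\to[n]$ such that*

$$X_\sigma=\{(x,b)\ :\ x_\sigma\text{ is within distance }d\text{ of }A_b\}$$

*is not separable over $\phi$.*

**Proof:** Suppose that every $X_\sigma$ is separated by some vector $w_\sigma$. We construct a polynomial of degree at most $d$ that separates $A_1$ from $A_{-1}$. Both sets are nonempty, since otherwise a constant would separate them.

*Step 1: Normalizing the features.* Choose $m$ disjoint groups of $2\ell^2$ variables, and index the variables of each group by pairs $(j,\epsilon)\in[\ell^2]\times\{\pm1\}$. Generate a random assignment $x$ as follows. For each group independently, choose a uniform $\xi\in\{\pm1\}^{\ell^2}$ and give variable $(j,\epsilon)$ the value $\epsilon\xi_j$. Set all variables outside the groups to $-1$. Independently, choose $\sigma$ by picking each $\sigma(i)$ uniformly from group $i$. From now on $x$ and $\sigma$ range over these choices. For each fixed $\sigma$, the point $x_\sigma$ is uniform on $\{\pm1\}^m$.

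Project the $w_\sigma$ onto the span of the vectors $\phi(x)$, whose dimension $D'$ satisfies $1\le D'\le D$. The separating inequalities are strict and finite in number. We may therefore perturb the $\phi(x)$ within this span so that every $D'$ of them are independent. Apply Forster's matrix $G$ to the $\phi(x)$, apply $(G^{-1})^\top$ to the $w_\sigma$, and normalize. We obtain unit vectors $v_x$ and $u_\sigma$ such that $R(\sigma,x)=\langle u_\sigma,v_x\rangle$ has sign $b$ whenever $(x,b)\in X_\sigma$. Moreover, $\mathbf E[R^2]=1/D'\ge1/D$.

*Step 2: Two polynomials.* For $z\in\mathbb C^m$, define

$$p(z)=\mathbf E\Big[R(\sigma,x)\prod_{i=1}^m(1+z_ix_{\sigma(i)})\Big],\qquad q(z)=\mathbf E\Big[R(\sigma,x)^2\prod_{i=1}^m(1+z_ix_{\sigma(i)})\Big].$$

At $y\in\{\pm1\}^m$, these are the conditional expectations of $R$ and $R^2$ given $x_\sigma=y$. Thus $q\ge0$ on the cube, and $q(0)\ge1/D$. Since $|R|\le1$,

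$$b\,p(y)\ge q(y)\quad\text{whenever $y$ is within distance $d$ of $A_b$.}\tag{3}$$

We claim that

$$|p(z)|\le1\ \text{ and }\ |q(z)|\le1\quad\text{whenever all }|z_i|\le\ell.\tag{4}$$

For $\zeta\in\mathbb C$, let $U_\zeta$ be the operator that maps a function $\psi$ on $\{\pm1\}^{\ell^2}$ to the function

$$(U_\zeta\psi)(j,\epsilon)=\mathbf E_\xi[(1+\zeta\epsilon\xi_j)\psi(\xi)]=\hat\psi(\emptyset)+\zeta\epsilon\,\hat\psi(\{j\}).$$

Here $\hat\psi$ denotes the Fourier coefficients. Take $L^2$ norms with respect to uniform distributions. For $|\zeta|\le\ell$, Parseval's identity gives

$$\|U_\zeta\psi\|^2=|\hat\psi(\emptyset)|^2+\frac{|\zeta|^2}{\ell^2}\sum_j|\hat\psi(\{j\})|^2\le\|\psi\|^2.$$

Hence $U=U_{z_1}\otimes\cdots\otimes U_{z_m}$ has norm at most 1. Let $u^{(k)}$ and $v^{(k)}$ be the $k$th coordinates of $u_\sigma$ and $v_x$, viewed as functions of $\sigma$ and $x$. By Cauchy–Schwarz,

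$$|p(z)|=\Big|\sum_k\mathbf E_\sigma\big[u^{(k)}\cdot Uv^{(k)}\big]\Big|\le\sum_k\|u^{(k)}\|\,\|v^{(k)}\|\le1.$$

The same argument applies to $q$, because $R^2$ is the inner product of the unit vectors $u_\sigma\otimes u_\sigma$ and $v_x\otimes v_x$. This proves (4).

*Step 3: The polynomial $q$ is large somewhere in every ball.* Let $t=\lceil\frac43\log D/\log\ell\rceil$ and $V=\sum_{j\le t}\binom mj\le n^t$. We have $\ell-1\ge\ell^{3/4}$ and $t\le\frac73\log D/\log\ell$. Together with (2), these give

$$(\ell-1)^t\ge D,\qquad t\le d,\qquad \ell^d\ge DV^2.$$

Fix $y\in\{\pm1\}^m$, and let $\beta=\max_{|T|\le t}q(y^T)$. Write $q((1-\lambda)y)=\sum_jc_j\lambda^j$. By (1), $|c_j|\le\binom mj\beta$ for $j\le t$. By (4), this polynomial in $\lambda$ is bounded by 1 on the disc $|\lambda|\le\ell-1$. Cauchy's estimate therefore gives $|c_j|\le(\ell-1)^{-j}$ for all $j$. Setting $\lambda=1$, we get

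$$\frac1D\le q(0)\le V\beta+\frac{(\ell-1)^{-t}}{\ell-2}\le V\beta+\frac1{2D}.$$

Thus $\beta\ge1/(2DV)$.

*Step 4: Truncating $p$.* Let $p'$ consist of the terms of $p$ of degree at most $d$. For $y$ in the cube, apply Cauchy's estimate to $\lambda\mapsto p(\lambda y)$ on the disc $|\lambda|\le\ell$. It gives

$$|p(y)-p'(y)|\le\sum_{j>d}\ell^{-j}\le\frac1{3DV^2}.$$

The polynomial $P(y)=\sum_{|T|\le t}p'(y^T)$ has degree at most $d$. If $y\in A_b$, then by (3) and Step 3,

$$bP(y)\ \ge\ \sum_{|T|\le t}q(y^T)-\frac{V}{3DV^2}\ \ge\ \frac1{2DV}-\frac1{3DV}\ >\ 0.$$

So $P$ separates $A_1$ from $A_{-1}$, a contradiction. □

## 4 Attribute-efficient learning with linear hypotheses

We begin with an upper bound, which is a simple variant of the halving algorithm.

**Lemma 3** *Let $H$ be a set of functions on $n$ variables, each with $\gamma_d\ge\gamma>0$. Then $H$ can be learned with at most $(\log|H|)/\gamma$ equivalence queries by an algorithm linear over the monomials of degree at most $d$.*

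**Proof:** For each function in $H$, fix a polynomial attaining its margin. While two or more functions are consistent with the answers, query the sign of the average of their polynomials, treating zero as positive. If a fraction $\pi$ of them agree with the counterexample, then $\pi\gamma-(1-\pi)\le0$. Hence $\pi\le1/(1+\gamma)$. If $M$ queries are asked, it follows that $|H|\ge2(1+\gamma)^{M-1}\ge2^{\gamma M}$. □

We now show that the factor $1/\gamma$ is necessary. Place $K$ copies of $f$ on disjoint sets of variables. An algorithm that makes far fewer than $K$ queries must at some point propose a hypothesis that agrees with the copies whenever nearly all of them agree with each other. The next lemma shows that a polynomial can do this only if $f$ has margin $\Omega(1/K)$.

The lemma is a version of the theorem of Bouland et al. [8] that composing with gapped majority turns approximate degree into threshold degree. We need the linear dependence on the margin, and so we give a direct proof.

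**Lemma 4** *Let $f$ have $r$ variables, let $K\ge2$, and suppose that $2K\gamma_d(f)\le1$. Let $A_b$ be the set of $(y_1,\ldots,y_K)\in(\{\pm1\}^r)^K$ such that $f(y_j)=b$ for all but at most $d$ indices $j$. Then $A_1$ and $A_{-1}$ are $d$-inseparable.*

**Proof:** Let $\gamma=\gamma_d(f)$. By the minimax theorem, there is a distribution $\mu$ with $\mathbf E_\mu[fP]\le\gamma\|P\|_\infty$ for every $P$ of degree at most $d$. By the Hahn–Banach theorem, there is a function $e$ with $\sum_y|e(y)|\le\gamma$ such that $\mathbf E_\mu[fP]=\sum_ye(y)P(y)$ for all these $P$.

Split $e=e_+-e_-$ into its positive and negative parts. The two measures

$$\mu\cdot\mathbf 1[f=1]+e_-\qquad\text{and}\qquad\mu\cdot\mathbf 1[f=-1]+e_+$$

agree on all polynomials of degree at most $d$. In particular they have the same total mass, which is at least $1/2$. Normalizing gives distributions $\mu_1$ and $\mu_{-1}$ that agree on these polynomials and satisfy $\Pr_{\mu_b}[f\ne b]\le2\gamma\le1/K$. We can therefore write

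$$\mu_b=\Big(1-\frac1K\Big)\mu_b'+\frac1K\,\mu_b'',$$

where $\mu_b'$ and $\mu_b''$ are distributions and $\mu_b'$ is supported on $f^{-1}(b)$.

Next we construct a random set $E\subseteq[K]$ with $|E|\le d$. For $|S|\le d$, put

$$\pi(S)=\sum_{T\supseteq S,\ |T|\le d}(-1)^{|T\setminus S|}K^{-|T|}=K^{-|S|}\sum_{j=0}^{d-|S|}(-1)^j\binom{K-|S|}{j}K^{-j}.$$

The terms of the last sum alternate in sign and do not increase in magnitude, so $\pi(S)\ge0$. By inclusion–exclusion, $\sum_{S\supseteq S_0}\pi(S)=K^{-|S_0|}$ whenever $|S_0|\le d$. Hence $\pi$ is a distribution. If $E$ is drawn from it, then any $d$ of the events $j\in E$ are independent, each with probability $1/K$.

Given $E$, draw the $y_j$ independently, from $\mu_b''$ if $j\in E$ and from $\mu_b'$ otherwise. The resulting point always lies in $A_b$. Any $d$ of its blocks are independent, each with distribution $\mu_b$. A monomial of degree at most $d$ involves at most $d$ blocks, so its expectation does not depend on $b$. The same then holds for every polynomial of degree at most $d$, and no such polynomial can separate the two sets. □

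Combining Lemmas 2 and 4 gives the general lower bound.

**Theorem 1** *Let $f$ be a nonconstant function of $r$ variables, and let $\phi$ be any feature map of dimension $D\ge n$ on $n$ variables. Let $\ell\ge4$ and $d$ be positive integers satisfying (2). For every positive integer*

$$M\le\frac1{8d}\min\Big\{\frac1{\gamma_d(f)},\ \frac{n}{r\ell^2}\Big\},$$

*there is an $M$-obstacle for $\mathrm{Emb}_n(f)$ and $\phi$. In particular, an algorithm linear over $\phi$ needs more than $M$ queries to learn $\mathrm{Emb}_n(f)$.*

**Proof:** Let $K=4dM$ and $m=rK$. Then $2K\gamma_d(f)\le1$ and $2\ell^2m\le n$. Apply Lemma 2 to the sets of Lemma 4, obtaining $\sigma$. Let $f_j(x)$ be the value of $f$ on the $j$th block of $x_\sigma$. The functions $f_1,\ldots,f_K$ are distinct members of $\mathrm{Emb}_n(f)$.

An example in $X_\sigma$ disagrees with at most $2d$ of them. At most $d$ disagreements are allowed by the definition of $A_b$, and at most $d$ more come from the changed coordinates. So any $M$ examples are consistent with at least $K-2dM\ge2$ of the $f_j$. □

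To interpret the bound, fix $0<\eta<1$, and take $r<n$, $D=n^a$, and $\ell=\lceil n^{\eta/2}\rceil$. For large $n$ we may use $d=\lceil24a/\eta^2\rceil$. Learning $\mathrm{Emb}_n(f)$ over any $n^a$ features then takes

$$\Omega\Big(\frac1a\min\Big\{\frac1{\gamma_{d}(f)},\ \frac{n^{1-\eta}}r\Big\}\Big)\tag{5}$$

queries, where $d=O(a)$. For integer $a$, Lemma 3 achieves $r\log n/\gamma_a(f)$ queries with at most $(n+1)^a$ features. Thus, below the cutoff in (5), the margin determines the query complexity up to a factor $O(ar\log n)$ and a constant factor in the degree.

We can now prove the main result.

**Theorem 2** *Let $C$ be a p.e.c. class. The following are equivalent.*

*(a) There is a constant $\alpha<1$ such that, for all $n$, $r$, and $s$, the functions in $C$ on $n$ variables with at most $r$ relevant variables and size at most $s$ can be learned with $\mathrm{poly}(r,s)\,n^\alpha$ equivalence queries, by an algorithm linear over a feature map of dimension $\mathrm{poly}(n,s)$. The algorithm and the feature map may depend arbitrarily on $n$, $r$, and $s$.*

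*(b) There is a constant $d$ such that every function in $C$ with $r$ relevant variables and size $s$ has a threshold representation of degree at most $d$ and weight $\mathrm{poly}(r,s)$.*

*(c) There is a constant $d$ such that Winnow, run on the monomials of degree at most $d$, learns $C$ in polynomial time with $\mathrm{poly}(r,s)\log n$ mistakes.*

**Proof:** The bound for Winnow in Section 2 shows that (b) implies (c). Using the hypotheses of Winnow as queries shows that (c) implies (a).

Assume (a), with $\alpha\ge0$, and write $\ell=r+s+4$. There is a positive integer $c$ such that, whenever $n\ge\ell$, the dimension is at most $n^c$ and the number of queries is at most $M=\lfloor\ell^cn^\alpha\rfloor$. Choose a positive integer $a$ with

$$4^{(1-\alpha)a-c-3}\ge48ca^2,$$

and let $d=6ca^2$. These constants do not depend on $r$ or $s$.

Let $f\in C$ be nonconstant, with $r$ relevant variables and size $s$. By projection closure, we may assume that $f$ has no other variables. Take $n=\ell^a$ and $D=n^c$. Then (2) holds, and the choice of $a$ gives

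$$M\le\frac{n}{8d\ell^3}\le\frac{n}{8dr\ell^2}.$$

By embedding closure, $\mathrm{Emb}_n(f)$ is learned with at most $M$ queries. Theorem 1 therefore implies

$$1/\gamma_d(f)<8dM\le\ell^a.$$

Let $P$ attain $\gamma_d(f)$. It has at most $N=(r+1)^d$ coefficients, each of absolute value at most 1. Multiply $P$ by $N\ell^a$, so that $fP\ge N$ everywhere, and round each coefficient to the nearest integer. Rounding changes each value by at most $N/2$. The result is a threshold representation of $f$ of weight at most $N^2\ell^a\le(r+s+4)^{2d+a}$. □

## 5 Negative results for decision lists and halfspaces

Define $\mathrm{OMB}_k(y)=(-1)^i$, where $i$ is the largest index with $y_i=1$, and $i=0$ if there is none. This is a decision list of length $k$. The following bound is due to Beigel, and we include his argument in order to have it in terms of the margin.

**Lemma 5** [4] *For $d\ge1$, $\gamma_d(\mathrm{OMB}_k)\le2^{-\lfloor k/(10d^2)\rfloor}$.*

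**Proof:** We use the inequality of Ehlich–Zeller and Rivlin–Cheney, as stated in [18]. If a univariate polynomial takes values in an interval of length $\Delta$ at $0,1,\ldots,N$, and its derivative has magnitude at least $v$ somewhere in $[0,N]$, then its degree is at least $\sqrt{vN/(v+\Delta)}$.

Let $P$ attain the margin, which we may assume is positive. Divide the variables into consecutive blocks of $10d^2$, ignoring any remainder. Suppose that $y$ has true variables only in the first $j$ blocks, and let $v=|P(y)|$. Block $j+1$ contains $5d^2$ variables such that making any nonempty subset of them true reverses the label.

Average $\mathrm{OMB}_k(y)\cdot P$ over the points obtained from subsets of size $i$. By the standard symmetrization argument, this gives a polynomial $S(i)$ of degree at most $d$. We have $S(0)=v$, and $S(i)<0$ for $1\le i\le5d^2$. If all of these values were at least $-2v$, the inequality would give $d\ge\sqrt{5d^2/4}$, which is false. So $|P|>2v$ at some point whose true variables lie in the first $j+1$ blocks.

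Starting from the all-false point, we can thus double $|P|$ once per block. Since $\|P\|_\infty\le1$, the lemma follows. □

Sherstov [23, Theorem 1.1] constructed a halfspace on $k$ variables for which every polynomial of degree at most $c_0k$ has uniform approximation error at least $1-2^{-\Omega(k)}$. Here $c_0>0$ is an absolute constant. A polynomial attaining margin $\gamma$ has error at most $1-\gamma$, so this halfspace has margin $2^{-\Omega(k)}$ at these degrees. Substituting the two margin bounds into (5) gives the following corollary.

**Corollary 1** *For each $0<\eta<1$ there is a $\delta>0$ such that the following holds for all large $n$, all $k<n$, and all $a\ge1$. An algorithm linear over $n^a$ features needs at least*

$$\frac\delta a\min\big\{2^{\delta k/a^2},\ n^{1-\eta}/k\big\}$$

*queries to learn decision lists of length $k$. If $a\le\delta k$, it needs at least $\frac\delta a\min\{2^{\delta k},\,n^{1-\eta}/k\}$ queries to learn halfspaces with at most $k$ relevant variables.*

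For $a\le k^{1/3}$, the algorithm of Klivans and Servedio [15] uses $n^{O(a)}$ features and makes $2^{\tilde O(k/a^2)}\log n$ mistakes on decision lists. The first bound shows that no choice of features or update rule improves this exponent by more than logarithmic factors. For halfspaces, Lemma 3 gives $O(k\log n+k^2)$ queries using all monomials of degree at most $k$. The second bound shows that $n^{\Omega(k)}$ features are necessary.

Disjoint copies can never give a lower bound above $n$. To reach every rate $I(n)=o(n)$, we use targets that overlap. For this we need examples on which almost all copies receive the same input.

**Lemma 6** *Let $f$ have $r$ variables, let $2rK<n$, and suppose that $\gamma_d(f)<n^{-2d}$. Let $A_b\subseteq(\{\pm1\}^r)^K$ consist of the points within distance $d$ of some $(y,\ldots,y)$ with $f(y)=b$. Then $A_1$ and $A_{-1}$ are $d$-inseparable.*

**Proof:** Suppose that $P$ has degree at most $d$ and separates the sets. Scale it so that $\|P\|_\infty=1$, and let $Y=(y,\ldots,y)$.

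Apply (1) at $Y$ with each $\lambda_i\in\{0,2\}$. The terms with $|S|>d$ vanish. Hence every value of $P$ on the cube is a signed sum of at most $\sum_{j\le d}\binom{rK}j2^j\le n^d$ values $P(Y^T)$ with $|T|\le d$. One of these values must therefore have magnitude at least $n^{-d}$, and all of them have sign $f(y)$.

It follows that

$$P^*(y)=\sum_{|T|\le d}P\big((y,\ldots,y)^T\big)$$

satisfies $f(y)P^*(y)\ge n^{-d}$ for all $y$. It has degree at most $d$, and $\|P^*\|_\infty\le n^d$. Thus $\gamma_d(f)\ge n^{-2d}$, a contradiction. □

We apply this lemma with the parameters

$$\ell=4,\qquad d=\lceil\tfrac32\log n\log D\rceil,\qquad k=10d^2\big(\lfloor2d\log n\rfloor+1\big).\tag{6}$$

Then (2) holds, $d=O(\log^2D)$, and $k=O(\log^7D)$. By Lemma 5, $\gamma_d(\mathrm{OMB}_k)<n^{-2d}$.

**Theorem 3** *Fix an integer $c\ge1$. Let $n$ be large, and let $\phi$ be any feature map of dimension $D$, where $n\le D\le2^{n^{1/10}}$. Then the $c$-decision lists of length $O(\log^7D)$ have an $M$-obstacle for $\phi$ with*

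$$M=\Omega\big(n^c/\log^{9c}D\big).$$

*Every algorithm linear over $\phi$ therefore needs this many queries or mistakes to learn them.*

**Proof:** Use the parameters (6), and let $K=\lfloor n/(32k)\rfloor$. For large $n$ we have $K\ge\max\{8d,2c\}$. Apply Lemma 2 to the sets of Lemma 6 for $f=\mathrm{OMB}_k$, obtaining $\sigma$. Write $x_{ij}$ for variable $i$ of block $j$ of $x_\sigma$.

For each $J\subseteq[K]$ with $|J|=2c-1$, define

$$g_J(x)=\mathrm{OMB}_k\big(\mathrm{Maj}_{j\in J}\,x_{1j},\ \ldots,\ \mathrm{Maj}_{j\in J}\,x_{kj}\big).$$

Each majority is a disjunction of $\binom{2c-1}c$ conjunctions of $c$ variables. So $g_J$ is a $c$-decision list of length $O(k)$. Different sets $J$ give different relevant variables, and hence different functions.

Let $(x,b)\in X_\sigma$. Outside a set $E$ of at most $2d$ blocks, all blocks of $x_\sigma$ equal a single point $y$ with $\mathrm{OMB}_k(y)=b$. Thus $g_J(x)=b$ unless $|J\cap E|\ge c$. The fraction of sets $J$ with $|J\cap E|\ge c$ is at most

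$$\binom{2c-1}c\Big(\frac{2d}K\Big)^c\le\frac14\Big(\frac{8d}K\Big)^c.$$

Take $M=\lfloor(K/(8d))^c\rfloor$. Any $M$ examples are then consistent with at least three quarters of the $g_J$, and so with at least two of them. Finally, $K/d=\Omega(n/\log^9D)$. □

The classical algorithm for $c$-decision lists of length $k$ runs in polynomial time and makes $O(kn^c)$ mistakes (see [6]). Its hypotheses are $c$-decision lists, which are linear over the monomials of degree at most $c$. By Theorem 3, its dependence on $n$ is optimal up to polylogarithmic factors among algorithms with polynomially many features. Even $2^{n^{o(1)}}$ features do not permit a bound of $\mathrm{poly}(r,s)\,n^{c-\eta}$. Taking $c=2$ rules out every $I(n)=o(n)$.

We note that $n^\alpha$ cannot be replaced by $o(n)$ in Theorem 2. Decision lists fail condition (b), by Lemma 5. However, lists of length $k$ can be learned with $\min\{O(kn),\,2^{O(k)}\log n\}$ mistakes, using either the classical algorithm or Winnow. This is $O(k^{j+1}n/\log^jn)$ for every constant $j$. The case $c=1$ of Theorem 3 shows that such a polylogarithmic saving is the most that polynomially many features allow.

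## 6 Changing features and random examples

Say that an algorithm *uses $B$ feature maps* if it may replace its feature map at most $B-1$ times. Each new map may depend arbitrarily on the answers received so far. The halving algorithm learns decision lists of length $\kappa$ with $O(\kappa\log n)$ queries. It can be viewed as using one feature map per query, since each hypothesis can serve as a feature. We show that nearly this many maps are necessary.

**Theorem 4** *Let $D\ge n$, and let $d$ and $k$ be as in (6). An algorithm that uses $B$ feature maps of dimension $D$ needs at least*

$$\frac1{2d}\Big(\frac n{32Bk}-2\Big)$$

*queries to learn decision lists of length $Bk$.*

**Proof:** Let $K=\lfloor n/(32Bk)\rfloor$. We may assume $K\ge2$. Reserve $B$ disjoint pools of $32kK$ variables.

When the algorithm adopts its $i$th feature map, restrict that map to the assignments that are false outside pool $i$. Apply Lemma 2 to the restricted map, using the sets of Lemma 6 for $\mathrm{OMB}_k$. This gives an injection $\sigma_i$ into pool $i$. While this map is in use, answer each query with a counterexample from $X_{\sigma_i}$ that is false outside the pool. If some pool is never used, choose its injection arbitrarily.

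Let $f_j$ be $\mathrm{OMB}_{Bk}$ applied to the concatenation of the $j$th blocks of $x_{\sigma_1},\ldots,x_{\sigma_B}$. Since $k$ is even, on an assignment that is false outside pool $i$, the function $f_j$ equals $\mathrm{OMB}_k$ of the $j$th block of $x_{\sigma_i}$. Each counterexample therefore eliminates at most $2d$ of the distinct functions $f_1,\ldots,f_K$. The algorithm must eliminate $K-1$ of them. □

Suppose that the dimension is polynomial and that $\kappa\le n/\log^3n$. Then an algorithm for lists of length $\kappa$ must use either $\Omega(\kappa/\log^7n)$ feature maps or $\Omega(n/(\kappa\log^2n))$ queries. Other separations between learned and fixed features, such as that of Barzilai [3], use targets that no small set of features can represent. Here every target is already a halfspace over the original variables.

Finally, we consider random examples. No analogous unconditional bound holds for classification error, because an algorithm with unlimited time can output a short consistent list. The bounds do carry over to convex losses, such as the hinge, logistic, and exponential losses.

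**Theorem 5** *Suppose that there is an $M$-obstacle for $H$ and $\phi$, and let $L:\mathbb R\to[0,\infty)$ be convex. Consider any algorithm, possibly randomized, that outputs a vector $w$ after seeing $N$ independent labeled examples. Then there are a target $f\in H$ and a distribution on assignments such that*

$$\mathbf E\,L\big(f(x)\langle w,\phi(x)\rangle\big)\ge(1-N/M)\,L(0).$$

*The expectation is over the sample, the algorithm, and a fresh assignment $x$.*

**Proof:** The obstacle is not separable, so the origin lies in the convex hull of the vectors $b\phi(x)$ over its members $(x,b)$. Thus there is a distribution $\nu$ on the obstacle with $\mathbf E_\nu[b\phi(x)]=0$. By Jensen's inequality, every fixed $w$ has expected loss at least $L(0)$ under $\nu$.

Draw a list of $M$ examples independently from $\nu$, and let $f\in H$ be consistent with it. Generate the $N$ training examples and the test example by choosing independent uniform positions in the list.

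With probability at least $1-N/M$, the test position differs from every training position. Conditioned on any such choice of positions, the test example has distribution $\nu$ and is independent of $w$. Since $L\ge0$, the expected loss is at least $(1-N/M)L(0)$. Some fixed list achieves at least this average. □

The proof that (a) implies (b) in Theorem 2 used only the absence of an $M$-obstacle. Condition (b) therefore also follows if, for every target and distribution, some linear method over polynomially many fixed features reaches expected hinge loss $1/2$ from $\mathrm{poly}(r,s)\,n^\alpha$ random examples. This holds whatever regularizer the method uses.
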